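# Approximating the Fully Adaptive Optimum in Distributionally Robust Inventory Routing with Stationary Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inventory routing when only the support $[\ell_i,u_i]$, the mean $\mu_i$ and a bound $\sigma_i$ on the mean absolute deviation of each retailer's demand are known. These parameters are constant over time, and demands may be arbitrarily dependent. The backorder rate $b$ is at least the holding rate $h$, and neither fleet size nor tour length is limited. Our benchmark is the minimax cost over all adaptive policies.

We give two polynomial-time policies. The first requires $\ell_i=0$ and $u_i\ge2\mu_i$. In every metric, over a known horizon $T$, it is within a factor $O(\kappa\log(2+\Lambda))$ of the benchmark, up to an explicit $O(\sqrt T)$ term. Here $\kappa=\max_i\max\{1,2\mu_i/\sigma_i\}$ and $\Lambda=\max_i b\mu_i/(hu_i)$. The factor does not depend on the number $N$ of retailers. The second policy allows all supports and deviations, and is a cyclic schedule with optional stops. Its long-run cost is within an absolute constant of the benchmark on tree metrics, and within $O(\sqrt{\log N})$ on all metrics. No policy that fixes its visits in advance has either guarantee. Both results extend to capacitated vehicles with split deliveries.

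## 1. Introduction

In stochastic inventory routing, a warehouse decides in each period which retailers to visit and how much to deliver. Visits share tours, so the retailers cannot be managed separately. An optimal policy reacts to the whole inventory vector, and the dynamic program that defines it has one dimension per retailer.

Jia et al. (2026) make the problem tractable under distributional ambiguity by fixing a cyclic visit schedule and adapting only the quantities. They optimize three classes of schedules by nested branch-and-price. This leaves a basic question. Can an efficiently computable policy come close to the best of *all* policies? Schedules alone cannot do so uniformly: with a single retailer they can lose a factor of order $\sqrt{b/h}$ (Proposition 1).

Earlier work falls into three streams. The first gives guarantees for deterministic demand. Fukunaga et al. (2014) approximate the best nested periodic schedule, and Bosman and Olver (2020) obtain a doubly logarithmic factor for time-varying demand. The second assumes a known demand distribution. Adelman (2004) derives policies and lower bounds from prices that allocate tour costs. Constant factors are known for one-warehouse multi-retailer systems without routing (Hu 2026) and for Poisson requests on trees without stock (Mari et al. 2024). The third stream is distributionally robust. Cui et al. (2023) combine fixed routes with linear decision rules. Foussoul and Goyal (2024) prove a polylogarithmic guarantee for a single stocking decision on a metric, with per-unit shipping costs. We know of no published approximation guarantee against the fully adaptive optimum in distributionally robust inventory routing.

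We use the ambiguity set of Jia et al. with stationary parameters, and assume $b\ge h$, an unlimited fleet and no limit on tour length. Our contributions are as follows.

- **A guarantee independent of the network.** Suppose each support has the form $[0,u_i]$ with $u_i\ge2\mu_i$. Each retailer keeps an account, and a tour leaves when the accounts can pay for it. In every metric this achieves the factor $O(\kappa\log(2+\Lambda))$ (Theorem 1). The factor is constant when $\sigma_i$ is comparable to $\mu_i$ and $u_i/\mu_i\ge b/h$. It is never more than logarithmic in $b/h$. The polynomial-time version needs the horizon and incurs an additive $O(\sqrt T)$ term.
- **A guarantee independent of demand and cost parameters.** For all supports and deviations, a cyclic schedule with optional stops achieves the long-run factor $110$ on trees and $O(\sqrt{\log N})$ in general (Theorem 2). This policy resembles the practice reported in the case study of Jia et al., where fixed routes skip retailers that have not ordered.
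- **Lower bounds for adaptive policies.** The main step is to turn the occasions on which the account policy *cannot* afford a tour into a demand process that is expensive for every policy (Proposition 2 and Section A.5).

Several ingredients are borrowed. Dispatching when dual budgets cover a service comes from online joint replenishment (Buchbinder et al. 2013). Azar and Touitou (2020) use prize-collecting subroutines for network design with delay. Demand that vanishes and strands stock is the worst case in Xin and Goldberg (2022). We also use power-of-two intervals (Roundy 1985), tours with skipped stops (Jaillet 1988), a contention resolution argument in the style of Feldman et al. (2016), and the standard doubling trick.

Section 2 defines the model. Sections 3 and 4 present the two policies, and Section 5 concludes. All proofs are in the Appendix.

### 1.1. Notations

We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $y(S)=\sum_{i\in S}y_i$. A maximum over an empty set is zero. We drop the retailer index when it is fixed. Running times count arithmetic operations and square roots.

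## 2. Problem Description

### 2.1. Spatial Routing

The warehouse and the retailers $[N]$ lie in a metric space, with distance measured in units of cost. Let $c(S)$ be the length of a shortest tour through the warehouse and $S$. Put $c_i=c(\{i\})$ and $\Gamma=\sum_i c_i$.

A vector $z\ge0$ is *admissible* if $z(S)\le c(S)$ for every $S$. In particular, $z_i\le c_i$. The set of admissible vectors is $\mathcal Z$.

For penalties $y\ge0$, the algorithm of Goemans and Williamson (1995) finds in polynomial time a set $S$ and a tour through it whose length $L$ satisfies
$$L+2y([N]\setminus S)\le 2\min_{S'}\{c(S')+y([N]\setminus S')\}.\tag{1}$$
This form of the guarantee follows from inequality (1) of Goemans (2009).

**Lemma 1 (Dispatch).** *Given $y\ge0$, one can find in polynomial time a set $S$ and a tour through $S$ of length at most $2y(S)$, such that $y$ becomes admissible when its entries in $S$ are set to zero.*

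### 2.2. Temporal Replenishment

Inventories start at zero. In period $t$ the warehouse pays for a tour and delivers nonnegative quantities to the retailers on it. Demands $\zeta_{it}$ then occur. The ending inventory $I_{it}$ costs $hI_{it}^++bI_{it}^-$, where $0<h\le b$. Vehicle capacity is added in Section 4.3.

Let $0\le\ell_i<\mu_i<u_i<\infty$ and $\sigma_i>0$. The ambiguity set $\mathcal P$ contains every joint law of real-valued demands with
$$\zeta_{it}\in[\ell_i,u_i],\qquad \mathbb E\zeta_{it}=\mu_i,\qquad \mathbb E|\zeta_{it}-\mu_i|\le\sigma_i\qquad\text{for all }i,t.$$

**Remark 1 (Dependence).** Jia et al. describe demands as independent, but their displayed ambiguity set and their worst-case distributions allow dependence. We use the displayed set. Our lower bounds rely on this freedom.

A *policy* may use all past demands and private randomness. Let $J_T(\pi)$ be the supremum over $\mathcal P$ of the expected cost of $\pi$ in periods $1,\dots,T$. Define
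$$V_T=\inf_\pi J_T(\pi),\qquad V=\liminf_{T\to\infty}V_T/T,\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi)/T.$$
Every infinite-horizon policy has $J(\pi)\ge V$.

### 2.3. A Special Case: Predetermined Visits

The fixed-interval, consistent and flexible policies of Jia et al. all choose their visit periods in advance.

**Proposition 1.** *Take one retailer with $h=\mu=1$, $\ell=0$, $u=b+1$, $\sigma=2$ and $c_1=b^2$. Then $V\le3b$. Every policy with a fixed set of visit periods has $J(\pi)\ge\sqrt2\,b^{3/2}$, however it adapts its quantities.*

On these instances, both theorems below give factors that do not depend on $b$.

## 3. Account Policies

This section concerns demand that can vanish, as it does for spare parts.

**Assumption 1 (Intermittent demand).** For every $i$, $\ell_i=0$ and $u_i\ge2\mu_i$.

Define
$$\kappa=\max_i\max\Big\{1,\frac{2\mu_i}{\sigma_i}\Big\},\qquad m_i=\Big\lceil\log_4\max\Big\{1,\frac{b\mu_i}{hu_i}\Big\}\Big\rceil,\qquad \underline s_i=\min\Big\{u_i,\frac{b\mu_i}{h}\Big\},$$
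and let $M=\max_i m_i$.

### 3.1. Worst-Case Demand

**Definition 1 (Certificate).** A *mark* is a triple $(z,v,\eta)$ of vectors with $z\in\mathcal Z$ and, for every $i$,
$$0\le v_i\le u_i,\qquad 0\le\eta_i\le b,\qquad v_i\eta_i\le z_i.$$
Its *load* on retailer $i$ is $v_i/\mu_i+\eta_i/h$. A *certificate* is a random mark whose expected load on each retailer is at most $2$. Its *value* is
$$\Phi=\mathbb E\sum_i\sqrt{z_iv_i\eta_i}.$$

A mark describes a lot-sizing problem at each retailer, with setup cost $z_i$, demand rate $v_i$ and cost $\eta_i$ per unit of stock or backlog. An adversary can impose the holding rate $\eta_i$ even when it exceeds $h$. It does so by stopping demand without warning, for a time proportional to $\eta_i$.

**Proposition 2.** *Under Assumption 1, the following hold for every $T$.*

*(i) $T\sum_ih\underline s_i\le2\kappa V_T$.*

*(ii) Every certificate satisfies $T\Phi\le8(\kappa V_T+2\sqrt T\,\Gamma)$.*

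### 3.2. Replenishment Strategy

Each retailer has a *scale* $s\ge\underline s$. Put $\beta=hs/\mu$, and define the *interest* on a balance $z$ by
$$\varphi_s(z)=\max\big\{5\sqrt{zv\eta}-\beta v-s\eta:\ 0\le v\le u,\ 0\le\eta\le b,\ v\eta\le z\big\}.\tag{2}$$
Note that $0\le\varphi_s(z)\le5z$, and that $\beta v+s\eta$ is $hs$ times the load. For fixed $w=\sqrt{v\eta}$, the least value of $\beta v+s\eta$ is first linear and then quadratic in $w$. Hence (2) can be evaluated in closed form.

The *account policy* starts with a direct trip to each retailer and with zero balances. Every visit raises the retailer's inventory to $(m+4)s$ if it is lower. Each period has two steps.

1. Apply Lemma 1 to the balances. Run the resulting tour, and reset the balances of the visited retailers to zero. Call the remaining vector $z_t$, so that $z_t\in\mathcal Z$.
2. After demand $\zeta$ occurs, add the deposit $2\beta\zeta$ and the interest $\varphi_s(z)$ to each retailer's balance $z$.

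The accounts are only bookkeeping. The interest makes a balance grow quickly before the stock runs out.

**Lemma 2.** *Let $z$ be a retailer's balance after Step 1, and let $r$ be its demand since its latest visit. Then*
$$3b\,\big(r-(m+3)s\big)^+\le\varphi_s(z).$$

### 3.3. Choosing the Scales

The *self-tuning policy* for horizon $T$ divides each retailer's time into *phases*, and each phase into *stages*. Every phase starts with $s=\underline s$. At the end of each period it applies the following rules to each retailer.

- If the demand in the current phase exceeds $\mu T$, start a new phase.
- Otherwise, if the interest in the current stage has reached $hsT$, double $s$ and start a new stage.

Whenever a stage starts, the balance is cancelled and the retailer receives a direct trip. Each period takes polynomial time, and the policy stores $O(N)$ numbers.

**Theorem 1.** *Under Assumption 1, the following hold in every metric.*

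*(i) There are fixed scales for which the account policy satisfies*
$$J(\pi)\le22(M+9)\,\kappa V.$$

*(ii) Let $K=4+\log_2(1+\max_i c_i/(h\mu_i))$. For every $T$, the self-tuning policy satisfies*
$$J_T(\pi)\le84(M+14)\big(\kappa V_T+2\sqrt T\,\Gamma\big)+6K\Gamma.$$

Part (i) asserts only that suitable scales exist. Part (ii) is the efficient algorithm.

**Remark 2 (Joint replenishment).** The proof uses the metric only through subadditivity and Lemma 1. For a monotone submodular ordering cost with $c(\emptyset)=0$, Lemma 1 follows by repeatedly minimizing $c(S)-y(S)$. Theorem 1 therefore also holds for submodular joint replenishment.

## 4. Cyclic Schedules with Optional Stops

We now drop Assumption 1.

### 4.1. Schedule Construction

We use a surrogate cost
$$\bar c(S)=\sum_e w_e\mathbf 1\{S\cap N_e\ne\emptyset\},\qquad c\le\bar c\le\lambda c,\tag{3}$$
for which a tour through $S$ of length at most $\bar c(S)$ is easy to find.

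If the metric is given by a tree, $e$ ranges over its edges. The weight $w_e$ is twice the length of $e$, and $N_e$ is the set of retailers that $e$ separates from the warehouse. Then $\lambda=1$.

For a general metric, one can compute in polynomial time a distribution on polynomially many trees that never shorten a distance and stretch each distance by $O(\log N)$ in expectation (Charikar et al. 1998, Fakcharoenphol et al. 2004). Averaging their tour costs gives (3) with $\lambda=O(\log N)$. The best of these trees supplies the tour.

Define
$$\delta_i=\min\Big\{\frac{\sigma_i}{2},\frac{(u_i-\mu_i)(\mu_i-\ell_i)}{u_i-\ell_i}\Big\},\qquad \gamma_i=\min\{h(u_i-\mu_i),\,b\delta_i\},\qquad p_i=\frac{h\delta_i}{\gamma_i}.$$
Then $h/b\le p_i\le1$. The deviation bound and convexity give $\mathbb E(\zeta_{it}-\mu_i)^+=\mathbb E(\mu_i-\zeta_{it})^+\le\delta_i$ throughout $\mathcal P$.

The schedule has three parts.

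**Daily tour.** Apply (1) with penalties $h\mu_i$. Let $S_0$ be the resulting set and $L_0$ the length of its tour. Run this tour in every period, and put $R_i=1$ for $i\in S_0$.

**Regular stops.** Solve
$$\Psi_R=\min_{0<x\le1}\ \sum_{i\notin S_0}\frac{h\mu_i}{x_i}+\sum_e w_e\max_{i\in N_e\setminus S_0}x_i.\tag{4}$$
For $i\notin S_0$, let $R_i$ be the largest power of two not exceeding $1/x_i$. Visit $i$ in periods $1,1+R_i,1+2R_i,\dots$.

**Optional stops.** Solve
$$\Psi_O=\min_{0<\xi\le1,\ \tau\ge0}\ \sum_i\frac{\gamma_i}{\xi_i}+\sum_e w_e\Big(\tau_e+\sum_{i\in N_e}p_i(\xi_i-\tau_e)^+\Big).\tag{5}$$
Let $W_i$ be the largest power of two not exceeding $1/\xi_i$. Retailer $i$ has optional stops in periods $1,1+W_i,1+2W_i,\dots$. A stop is made when the sum of $(\zeta_{it}-\mu_i)^+$ since the last visit is at least $\theta_i=\gamma_i/(h\xi_i)$.

Every visit raises the inventory to $\mu_iR_i+\theta_i+B_i$. Here $B_i=(u_i-\mu_i)W_i$ if $\gamma_i=h(u_i-\mu_i)$, and $B_i=0$ otherwise. Programs (4) and (5) are convex and have polynomial size.

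### 4.2. Worst-Case Expected Cost

**Proposition 3.** *This policy satisfies $J(\pi)\le L_0+2\Psi_R+3\Psi_O$. The same holds for arbitrary feasible solutions of (4) and (5), with their objective values in place of the optima.*

**Proposition 4.** *We have $L_0+2\Psi_R\le12\sqrt\lambda\,V$ and $\Psi_O\le32\sqrt\lambda\,V$.*

**Theorem 2.** *For every instance of Section 2, one can compute in polynomial time a cyclic schedule with optional stops such that*
$$J(\pi)\le110\sqrt\lambda\,V.$$
*The factor is $110$ on tree metrics and $O(\sqrt{\log N})$ on general metrics.*

### 4.3. Vehicle Capacity

**Corollary 1.** *Suppose each trip carries at most $Q$ units, any number of trips is allowed, and deliveries may be split. Then Theorems 1 and 2 hold against the capacitated minimax cost, with their multiplicative factors increased by one. Theorem 1(ii) acquires a further additive term independent of $T$.*

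## 5. Conclusion

With stationary marginal ambiguity and an unlimited fleet, simple policies approximate the fully adaptive optimum. For intermittent demand, accounts give a factor that does not depend on the network. For general demand, optional stops give a factor that depends only on the network.

We have not optimized the constants, and we do not claim that the factors $\kappa$, $M$ or $\sqrt{\log N}$ are necessary. A single constant for all metrics and all ambiguity parameters remains open. Seasonal moments, independent demands and bounded fleets are not covered by our proofs.

## Appendix A. Proofs

We use two standard facts. First, if $I_1,\dots,I_n$ is an arithmetic progression with step of size $v$, then
$$\sum_j|I_j|\ge v(n^2-1)/4.\tag{A1}$$
Second, by Sion's minimax theorem, infimum and maximum commute for a continuous convex–concave function on a product of convex sets when the maximizer's set is compact.

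### A.1. Proof of Lemma 1

Run the algorithm of (1). If $y$ is not admissible, the right side of (1) is below $2y([N])$, so $L<2y(S)$. Whenever $L<2y(S)$, keep the tour, set $y$ to zero on $S$, and repeat.

Each such round removes a positive entry, so there are at most $N$ of them. The final vector is admissible. Concatenate the tours that were kept. ∎

### A.2. Proof of Proposition 1

Order up to $b$ in period 1 and whenever the demand since the last visit reaches $b$. The long-run visit rate is at most $1/b$. Routing, holding and backorders then each cost at most $b$ per period, so $V\le3b$.

Now fix the visit periods. In each interval between visits, independently, let demand be $b+1$ throughout with probability $1/(b+1)$, and zero throughout otherwise. This law lies in $\mathcal P$. If an interval starts with inventory $y$, its $j$th period has expected cost at least
$$\frac b{b+1}\big[y^++(j(b+1)-y)^+\big]\ge bj.$$
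An interval of length $n$ and its opening visit therefore cost at least $b^2+bn^2/2\ge\sqrt2\,b^{3/2}n$. Only the first interval can lack an opening visit. ∎

### A.3. Proof of Proposition 2

Take any demand law with supports in $[0,u_i]$ and means $\mu_i$. Its mean absolute deviations are at most $2\mu_i$. Use this law with probability $1/\kappa$, and constant demand $\mu$ otherwise. The mixture lies in $\mathcal P$. Costs are nonnegative, so any lower bound on the cost of all policies under the original law is a lower bound on $\kappa V_T$.

*Part (i).* Let $X=\min\{u,\mu(1+b/h)\}$. Let demands be independent, equal to $X$ with probability $\mu/X$ and to zero otherwise. Whatever the inventory after delivery, a period costs the retailer in expectation at least
$$X\min\{h(1-\mu/X),\,b\mu/X\}=\min\{h(u-\mu),\,b\mu\}\ge h\underline s/2.$$

*Part (ii).* **The demand process.** Put $\varepsilon=T^{-1/2}$ and divide time into epochs. After each period, the current epoch ends with probability $\varepsilon$, independently of everything else. Each epoch receives an independent copy of the random mark.

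Every retailer is initially *awake*. If retailer $i$ is awake in the last period of an epoch with mark $(z,v,\eta)$, it *sleeps* for the next $\lceil\eta_i/(h\varepsilon)\rceil$ periods and then wakes. Its demand is the current $v_i$ while it is awake, and zero while it sleeps.

Fix any policy. Charge each retailer its inventory cost, plus the current $z_i$ for each visit. By admissibility, the charges sum to at most the policy's cost.

Now fix retailer $i$. Write $(z_t,v_t,\eta_t)$ for its current mark, and $a_t$ for the indicator that it is awake. This indicator depends only on earlier epoch boundaries and on the marks of completed epochs. It is therefore independent of the current mark.

Let $A=\sum_{t\le T}\mathbb Ea_t$. Since $\mathbb E\eta_t\le2h$, the expected number of sleeping periods is at most $A(2+\varepsilon)$. Hence
$$A\ge T/(3+\varepsilon)\ge T/3-\sqrt T/9.$$

**Stranded stock.** Put $g_t=\min\{\eta_tI_t^+,c_i\}$. Inventory cannot fall during a sleep. A complete sleep that starts after period $t$ therefore costs at least $g_t/\varepsilon$.

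Given the history through period $t$, such a sleep starts with probability $a_t\varepsilon$. Sleeps are disjoint, and at most one is cut short by the horizon. Thus sleeping periods cost at least $\sum_t\mathbb E[a_tg_t]-c_i/\varepsilon$ in expectation.

Add the visit charges and backorder costs of awake periods. Since $\eta_t\le b$, the expected charge is at least
$$\mathbb E\sum_ta_t\big[z_t\mathbf 1\{\text{visit in }t\}+\min\{\eta_t|I_t|,c_i\}\big]-\sqrt T\,c_i.\tag{A2}$$

**Runs.** The awake periods of an epoch are consecutive. Cut them into runs by starting a new run at each visit. Consider a run of $n$ periods with mark $(z,v,\eta)$, and put $\omega=\sqrt{zv\eta}$. Then $v\eta\le\omega\le z\le c_i$.

Each period with $\eta|I_t|>c_i$ contributes at least $\omega$. The other $n'$ periods are consecutive, because inventory falls by $v$ per period. By (A1) and $z+v\eta n'^2/4\ge n'\omega$,
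$$z+\sum_{t\in\text{run}}\min\{\eta|I_t|,c_i\}\ge n\omega-v\eta/4\ge\tfrac34n\omega.$$

At most one run per epoch starts without a visit, and the expected number of epochs is at most $1+\sqrt T$. So (A2) is at least
$$\tfrac34A\,\mathbb E\sqrt{z_iv_i\eta_i}-(1+2\sqrt T)c_i\ \ge\ \tfrac T4\,\mathbb E\sqrt{z_iv_i\eta_i}-4\sqrt T\,c_i.$$

**Correcting the means.** In this process $\mathbb E\zeta_{it}\le\mathbb Ev_i\le2\mu_i$. Mix it, with equal probabilities, with the deterministic demand $2\mu_i-\mathbb E\zeta_{it}\in[0,u_i]$. The mixture has means $\mu_i$. Summing over retailers gives
$$\kappa V_T\ge\tfrac12\big(T\Phi/4-4\sqrt T\,\Gamma\big).\qquad∎$$

### A.4. Proof of Lemma 2

We first show that
$$x\ge s,\quad 0\le\eta\le b,\quad z\ge\max\{\beta x,\ \eta x,\ \eta x^2/u\}\quad\Longrightarrow\quad\varphi_s(z)\ge3\eta x.\tag{A3}$$
Take $v=\eta x^2/z$. Then $v\le u$, $v\eta\le z$ and $\sqrt{zv\eta}=\eta x$. Both $\beta v$ and $s\eta$ are at most $\eta x$, which proves (A3).

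Between visits, the state $(r,z)$ starts at $(0,0)$ and moves in each period to
$$(r',z')=(r+\zeta,\ z+2\beta\zeta+\varphi_s(z)).$$
In particular, $z\ge2\beta r$ always holds.

*Case 1: $hu\ge b\mu$.* Here $\beta\ge b$ and $\beta\ge bs/u$. We show by induction that $z\ge br^2/u$. If $r<s$, then
$$br'^2/u\le r'(bs/u+b)\le2\beta r'\le z'.$$
If $r\ge s$, then (A3) with $x=r$ and $\eta=b$ gives $\varphi_s(z)\ge3br$. Hence
$$br'^2/u\le br^2/u+2br+b\zeta\le z'.$$
So $\varphi_s(z)\ge3br$ whenever $r\ge s$, which proves the lemma in this case.

*Case 2: $hu<b\mu$.* Here $\zeta\le u\le s$. Put $z_0=\beta s$ and $z_1=bs^2/u$, so that $z_1\le4^mz_0$.

If $z_0\le z\le z_1$, then (A3) with $x=s$ and $\eta=zu/s^2$ gives $\varphi_s(z)\ge3zu/s$. Therefore
$$z'\ge(1+3\zeta/s)z\ge4^{\zeta/s}z.$$
The first state with $r\ge s$ has $r<2s$ and $z\ge z_0$. It follows that every state with $r\ge(m+2)s$ has $z\ge z_1$. The first such state has $r<(m+3)s$.

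From that state on, put $x=s+(r-(m+3)s)^+$, so that $u\le s\le x\le r$. Initially $z\ge bx^2/u$. Whenever this inequality holds, (A3) with $\eta=b$ gives $\varphi_s(z)\ge3bx$, and then
$$b(x+\zeta)^2/u\le bx^2/u+2bx+bu\le z'.$$
So the inequality persists, and $\varphi_s(z)\ge3bx$ in all these states. In earlier states the left side of the lemma is zero. ∎

### A.5. Proof of Theorem 1

A retailer's backlog at the end of a period is at most
$$(r+\zeta-(m+4)s)^+\le(r-(m+3)s)^++(\zeta-\underline s)^+.$$
By Lemma 2, the first term costs at most $\varphi_s(z)/3$. The second has expected cost at most $h\underline s$, because either $\underline s=u$ or $h\underline s=b\mu$. By Lemma 1, the dispatched tours cost at most twice the deposits and interest spent on them.

*Part (i).* Deposits average $2hs$ per period, and holding costs at most $(m+4)hs$. Since $z_t\in\mathcal Z$,
$$J(\pi)\le(M+9)\sum_ihs_i+\tfrac73\max_{z\in\mathcal Z}\sum_i\varphi_{s_i}(z_i)\le\tfrac{M+9}{2}\,G(s),$$
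where
$$G(s)=\max_{\text{marks}}\sum_i\Big[5\sqrt{z_iv_i\eta_i}+hs_i\Big(2-\frac{v_i}{\mu_i}-\frac{\eta_i}{h}\Big)\Big].$$
The function $G$ is continuous and at least $2\sum_ihs_i$, so it attains its minimum over $s\ge\underline s$.

Apply the minimax theorem on the convex hull of the compact set of value-and-load vectors of marks. Each point of this hull comes from a random mark. If some expected load exceeds $2$, the infimum over $s$ is $-\infty$. Otherwise the random mark is a certificate, and $s=\underline s$ gives at most $5\Phi+2\sum_ih\underline s_i$. By Proposition 2, $\min G\le40\kappa V+4\kappa V$. This proves (i).

*Part (ii).* Fix a law in $\mathcal P$. Every completed phase contains demand above $\mu T$, so each retailer has at most two phases in expectation.

Since $\beta v+s\eta\ge2\sqrt{\beta sv\eta}$, the interest vanishes once $4hs^2\ge25c_i\mu$. Also $\underline s\ge\mu$. Hence a phase has at most $K$ stages.

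**The policy's cost.** Let $\hat s$ be the last scale used in a phase. Amounts credited in the final period of a stage are never spent. In the remaining periods of the phase, deposits total at most $2h\hat sT$. Interest is below $hsT$ in each stage, so it also totals at most $2h\hat sT$.

The phase therefore accounts for at most $8h\hat sT$ of dispatched tours, and at most $\frac23h\hat sT$ of the first backlog term. Each stage adds a direct trip and a final-period term $\varphi_s(z)/3\le5c_i/3$, together at most $3c_i$. Total holding cost is at most $(m+4)hT$ times the retailer's largest $\hat s$.

Put $Y=hT\,\mathbb E\sum_i\sum_{\text{phases}}\hat s$. The second backlog term costs at most $Y$ in expectation. Altogether,
$$\mathbb E[\text{cost}]\le(M+14)Y+6K\Gamma.\tag{A4}$$

**A certificate from the policy's run.** Consider a phase with $\hat s>\underline s$, and its next-to-last stage, which has scale $s=\hat s/2$. For each period $t$ of that stage, let $(v_t,\eta_t)$ attain the maximum in (2) at the retailer's balance $z_t$. Let $\rho$ be the sum of their loads. The interest in this stage reached $hsT$, so
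$$5\sum_t\sqrt{z_tv_t\eta_t}\ge hs(T+\rho).$$
Keep these pairs with probability $T/(T+\rho)$. Given the run, their expected total load is at most $T$, and their expected total value is at least $h\hat sT/10$. Set all other pairs to $(0,0)$.

Do this for every retailer and phase, and then draw $t$ uniformly from $[T]$. The vector of balances in period $t$ is admissible, so we obtain a random mark. Its expected load on a retailer is at most the expected number of phases, which is at most $2$. It is therefore a certificate.

Phases with $\hat s>\underline s$ contribute at most $10T\Phi$ to $Y$. The others contribute at most $2T\sum_ih\underline s_i$. By Proposition 2,
$$Y\le80(\kappa V_T+2\sqrt T\,\Gamma)+4\kappa V_T.$$
Substituting in (A4) proves (ii). ∎

### A.6. Proof of Proposition 3

*Inventory.* After the decision at an optional stop, the excess demand accumulated since the last visit is below $\theta_i$. Visits are at most $R_i$ periods apart. The backlog is therefore at most $(E-B_i)^+$, where $E$ sums $(\zeta_{it}-\mu_i)^+$ over the at most $W_i$ periods since the latest scheduled optional stop.

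If $B_i>0$, this backlog is zero. Otherwise its mean is at most $\delta_iW_i$. In both cases, $hB_i$ plus the expected backorder cost is at most $\gamma_iW_i$.

The expected ending stock is at most $\mu_i(R_i-1)+\theta_i+B_i+\delta_i$. Since $h\delta_i\le\gamma_i$, the expected inventory cost per period is at most
$$h\mu_i(R_i-1)+3\gamma_i/\xi_i.$$

*Routing.* Apart from the daily tour, routing costs at most the sum of the $\bar c$-costs of the regular and the optional visits. Power-of-two schedules are nested. So regular stops use $e$ with frequency at most $2\max_{i\in N_e\setminus S_0}x_i$.

For optional stops, split $N_e$ into two groups. Retailers with $\xi_i\le3\tau_e/2$ have nested schedules, of joint frequency at most $3\tau_e$. Every other retailer consumes $\theta_i$ units of excess demand per optional visit. Its expected rate of such visits is at most
$$\delta_i/\theta_i=p_i\xi_i\le3p_i(\xi_i-\tau_e).$$
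Adding these bounds proves the proposition. ∎

### A.7. Proof of Proposition 4

**Daily tour and regular stops.** Use constant demand $\mu$, and put $H=\sum_{i\notin S_0}h\mu_i$.

If $i$ is not visited in period $t\ge2$, then $|I_{i,t-1}|+|I_{it}|\ge\mu_i$. Any two consecutive periods therefore cost at least $\min_S\{c(S)+\sum_{i\notin S}h\mu_i\}$. By (1),
$$L_0+2H\le4V.\tag{A5}$$

Fix a policy, and let $Tx_i$ be one plus the expected number of visits to $i$ in periods $2,\dots,T$. Then $x_i\in(0,1]$. By (A1) and Jensen's inequality, retailer $i$ has expected inventory cost at least $Th\mu_i(1/x_i-1)/4$. By (3), routing costs at least $\lambda^{-1}\sum_ew_e\max_{i\in N_e}(Tx_i-1)$ in expectation.

Insert $x/\sqrt\lambda$ in (4), and pass to the limit in $T$. This gives $\Psi_R\le\sqrt\lambda(4V+H)$. With (A5),
$$L_0+2\Psi_R\le\sqrt\lambda\,(8V+L_0+2H)\le12\sqrt\lambda\,V.$$

**Optional stops: a dual solution.** By linear programming duality, the minimum over $\tau_e$ of the bracket in (5) equals
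$$\max\Big\{\sum_i\xi_iy_{ei}:\ 0\le y_{ei}\le p_i\mathbf 1\{i\in N_e\},\ \sum_iy_{ei}\le1\Big\}.$$
By the minimax theorem, there is a feasible $y$ such that, with $f_i=\sum_ew_ey_{ei}$,
$$\Psi_O=\sum_i\min_{0<\xi\le1}\Big(\frac{\gamma_i}{\xi}+f_i\xi\Big)\le2\sum_i\max\{\gamma_i,\sqrt{\gamma_if_i}\}.$$
Let $n_i$ be the largest power of two not exceeding $\max\{1,\sqrt{f_i/(\lambda\gamma_i)}\}$. Then $\Psi_O\le4\sqrt\lambda\sum_i\gamma_in_i$. It remains to prove
$$V\ge\tfrac18\sum_i\gamma_in_i.\tag{A6}$$

**The demand process.** Cut retailer $i$'s time into consecutive blocks of length $n_i$, starting in period 1. Each block is *active* independently with probability $p_i/2$. Demand is $\mu_i+\gamma_i/h$ throughout an active block, and $\mu_i-\delta_i/(2-p_i)$ throughout an inactive one.

Both values lie in $[\ell_i,u_i]$. The mean is $\mu_i$ and the mean absolute deviation is $\delta_i$. So this law lies in $\mathcal P$.

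**Prices.** Order the retailers by nonincreasing $n_i$. An active retailer $i$ claims the share $y_{ei}/p_i\le1$ of each $e$. Call $e$ *open* to $i$ if the current claims of earlier retailers on $e$ total at most $1$.

The blocks are nested, so this status is constant during a block of $i$. It does not depend on whether $i$ is active. The earlier claims have mean at most $1/2$, so by Markov's inequality $e$ is open with probability at least $1/2$.

Give an inactive retailer the price zero, and an active retailer the price
$$Z_i=\frac1{2\lambda p_i}\sum_{e\text{ open to }i}w_ey_{ei}.$$
The active retailers to which $e$ is open claim at most $2$ in total. To see this, consider the last of them in the order. By (3), the price vector is thus admissible in every period. As in A.3, we charge each retailer its inventory cost plus its price for each visit.

**One block.** Fix a block of retailer $i$. Condition on the policy's randomness and on the activity of all other blocks of all retailers. This determines $Z$, and it determines the inventory $X$ just after the delivery in the block's first period.

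If the block is inactive, it costs at least $h\sum_{j=1}^n(X-j\mu)^+$. If it is active, either a later visit in the block is charged $Z$, or backorders cost $b\sum_{j=1}^n(j\mu+j\gamma/h-X)^+$. We have $1-p/2\ge1/2$, $pb\ge h$ and
$$(X-j\mu)^++(j\mu+j\gamma/h-X)^+\ge j\gamma/h.$$
Hence the conditional expected charge is at least $\min\{pZ/2,\ \gamma n(n+1)/4\}$.

If $n=1$, no later visit is possible, and the expected charge is at least $\gamma/2$.

If $n\ge2$, then $f\ge\lambda\gamma n^2$. We can write $pZ/2=\chi f/(4\lambda)$, where $0\le\chi\le1$ and $\mathbb E\chi\ge1/2$. The minimum is then at least $\chi\gamma n^2/4$, whose mean is at least $\gamma n^2/8$.

Summing over the $\lfloor T/n_i\rfloor$ complete blocks of each retailer gives (A6). ∎

### A.8. Proof of Theorem 2

Solve (4) and (5) to within one percent, which takes polynomial time. By Propositions 3 and 4,
$$J(\pi)\le1.01\,(12+96)\sqrt\lambda\,V\le110\sqrt\lambda\,V.\qquad∎$$

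### A.9. Proof of Corollary 1

We use the tour partitioning of Haimovich and Rinnooy Kan (1985). Put $\rho_i=c_i/Q$.

Lay out a tour's delivery quantities $q_i$ in the order of the tour. Cut them every $Q$ units, starting at a uniformly random offset. A cut within $q_i$ adds a round trip of length $c_i$, so the expected added length is $\sum_i\rho_iq_i$. Choose the best offset.

Our policies deliver to each retailer at most its total demand plus an order-up-to level that is bounded independently of $T$. Capacity therefore adds at most $T\sum_i\rho_i\mu_i+O(1)$ to their expected cost.

Let $V_T^Q$ be the capacitated minimax cost. Clearly $V_T^Q\ge V_T$. A feasible trip that delivers $q$ has length at least $\sum_i\rho_iq_i$. Under constant demand, leaving $g$ units undelivered at retailer $i$ saves $\rho_ig$ in this bound, but costs at least $bg^2/(2\mu_i)$ in backorders. Hence
$$V_T^Q\ge T\sum_i\rho_i\mu_i-\sum_i\frac{\mu_i\rho_i^2}{2b}.$$
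The added cost is thus at most $V_T^Q+O(1)$. ∎
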